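# Local Minimax Estimation and Detection of Surrogate Regret in Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate endpoint is useful for decision-making when the treatment rule it induces loses little on the primary outcome. Xu, Mao, Mei and Liu (2025) call this loss the surrogate regret and bound the error of an estimator of it. Their bound does not shrink with the regret, so it is least informative for the best surrogates. For $s$-smooth treatment effects with regular decision boundaries in $d$ dimensions, we determine the minimax risk over surrogates with regret at most $r$, up to logarithmic factors, for all $r$, $s>1$ and $d$. One estimator attains this risk without knowing $r$ or $s$. The smallest regret that can be distinguished from zero is $n^{-4s/(4s+d+1)}+n^{-2s^2/(2s+d)}$, which can be far below $n^{-1/2}$. At intermediate regret there can be a further regime, caused by a cubic interaction between the two decision boundaries. We also give confidence sets and extend the results to binding treatment budgets.

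## 1. Introduction

When the primary outcome $Y$ is slow or costly to measure, an individualized treatment rule (ITR) is often built from a surrogate $S$. Let $\tau_Y$ and $\tau_S$ be the conditional average treatment effects (CATEs) on the two endpoints. Xu et al. (2025) assess the surrogate through its regret
$$R=E\big[\tau_Y(X)\{\mathbf 1(\tau_Y(X)>0)-\mathbf 1(\tau_S(X)>0)\}\big].$$
Under margin conditions with exponents $\alpha_1,\alpha_2$, their Theorem 1 bounds the error of an augmented inverse probability weighted (AIPW) estimator by
$$O_P\Big(n^{-1/2}+\|\hat e-e\|_2\sum_a\|\hat\mu_a-\mu_a\|_2+\|\hat\tau_Y-\tau_Y\|_\infty^{1+\alpha_1}+\|\hat\tau_S-\tau_S\|_\infty^{\alpha_2}\Big).\tag{1}$$

If $\tau_S$ crosses zero with nonzero gradient, then $\alpha_2\le1$. Over an $s$-smooth class the last term is then no smaller than $(\log n/n)^{s/(2s+d)}$ (Stone, 1982). Moreover, (1) is the same for an excellent surrogate as for a useless one. Serious candidates have small regret, so it matters how accurately a small regret can be measured.

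This paper answers that question. Define
$$\epsilon_n=\max\Big\{n^{-\frac{s}{2s+1}},\,n^{-\frac{4s-2}{4s+d+1}},\,n^{-\frac{s^2}{2s+d}}\Big\},\qquad \zeta_n=\max\Big\{n^{-\frac{2s}{4s+d+1}},\,n^{-\frac{s^2}{2s+d}}\Big\}.$$
We construct an estimator whose error is, up to logarithms, at most
$$\Psi_n(R)=\sqrt R\,\epsilon_n+\zeta_n^2+\Gamma_n(R).\tag{2}$$
The term $\Gamma_n$ is given in (4) and vanishes unless $2<s<3$. We prove that the minimax risk over $\{R\le r\}$ is $\min\{r,\Psi_n(r)\}$, again up to logarithms. We also show that $\zeta_n^2$ is the separation rate for testing $R=0$. In our model this null hypothesis is the sign preservation condition of Yang et al. (2024), and the asymptotic variance in Xu et al. (2025) is zero under it.

Section 2 gives the model and related work. Section 3 explains the rate through three examples. Section 4 writes the regret as a product of two small factors. Section 5 presents the estimator and the main results, and Section 6 discusses their limits. All proofs are in the Supplementary Material.

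## 2. Setup

### 2.1 Basic Notation and Assumptions

We observe two independent i.i.d. samples from one population: an outcome dataset of triples $(A,X,Y)$ and a surrogate dataset of triples $(A,X,S)$. Each has size $n$; sizes of the same order change only constants. The treatment $A$ is binary, $Y=Y(A)$ and $S=S(A)$. To avoid edge effects, $X$ takes values in the torus $\mathbb T^d$, with density $f$.

Write $e(x)=P(A=1\mid X=x)$, and let $\mu_a$ and $\mu_{S,a}$ be the regressions of $Y$ and $S$ on $X$ in arm $a$. Under Assumption 1 below, $\tau_Y=\mu_1-\mu_0$ and $\tau_S=\mu_{S,1}-\mu_{S,0}$.

For a budget $\lambda\in(0,1)$, let $q_Y$ and $q_S$ be the positive parts of the $(1-\lambda)$-quantiles of $\tau_Y(X)$ and $\tau_S(X)$. For $\lambda=1$, put $q_Y=q_S=0$. The $\lambda$-surrogate regret is
$$R(\lambda)=E\big[\tau_Y(X)\{\mathbf 1(\tau_Y(X)>q_Y)-\mathbf 1(\tau_S(X)>q_S)\}\big],\qquad R=R(1).$$

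Fix $s>1$ and a large constant $L$. A function is *$s$-smooth* if its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

**Assumption 1 (Identification and bounds).** For $a=0,1$, $A\perp Y(a)\mid X$ and $A\perp S(a)\mid X$. Also $|Y|,|S|\le L$, and $f,e,1-e\ge1/L$.

**Assumption 2 (Smoothness).** The functions $f,\tau_Y,\tau_S$ are $s$-smooth. One of the following holds, and the analyst knows which.

(a) The functions $e,\mu_a,\mu_{S,a}$ are $s$-smooth.

(b) Preliminary estimates are given, and treated as fixed, with $\hat e,1-\hat e\ge1/L$ and $|\hat\mu_a|,|\hat\mu_{S,a}|\le L$. The products $(\hat e-e)(\hat\mu_a-\mu_a)$ and $(\hat e-e)(\hat\mu_{S,a}-\mu_{S,a})$ are at most $L\epsilon_n$ in supremum norm.

Case (a) needs no product-rate condition. Case (b) allows black-box learners, and it covers randomized trials with arbitrarily rough baseline regressions.

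**Assumption 3 (Regular decision boundaries).** For $(\tau,q)=(\tau_Y,q_Y)$ and $(\tau_S,q_S)$,
$$|\tau(x)-q|+|\nabla\tau(x)|\ge1/L\quad\text{for all }x.\tag{3}$$
If $\lambda<1$, the surrogate rule uses the whole budget, that is, $P(\tau_S(X)>0)\ge\lambda$.

Let $\mathcal P_\lambda$ be the class of distributions satisfying Assumptions 1–3.

### 2.2 Related Literature

Luedtke and van der Laan (2016) study inference on the optimal value. Li, Nassif and Luedtke (2024) study the value of a second outcome under an optimal rule. Munch and Gerds (2026) show that sublevel probabilities of a CATE are not pathwise differentiable.

Apart from Xu et al. (2025), the closest papers are Chen and Gao (2026) and Chen, Chen and Gao (2025), which also assume regular level sets. Under sufficient smoothness, the first establishes the minimax rate $n^{-s/(2s+1)}$ for integrals over an unknown upper level set. This is the first term of $\epsilon_n$. The second develops inference for the values of treatment rules. These results concern the two terms of $R$ one at a time. Our subject is the cancellation between the two terms when the boundaries are close and both are unknown.

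Our tools have several sources. Errors that scale with the square root of the target are familiar for quadratic functionals (Laurent and Massart, 2000). Expansion around a pilot estimate and truncation across scales come from Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Adaptation uses Lepski's method in the form of Goldenshluger and Nemirovski (1997).

## 3. Why Small Regret Is a Different Problem

Write $x=(u,t)$ with $t$ scalar, and consider a neighborhood of $t=0$ on which $f=1$. These examples are illustrations. Section S2.2 turns them into lower bounds.

**Example 1 (Displaced boundary).** Let $\tau_Y=t$ and $\tau_S=t-\gamma$. The regret per unit of boundary is $\gamma^2/2$. An error $\eta$ in $\tau_S$ changes it by $\gamma\eta+\eta^2/2$, whereas (1) charges $\eta$.

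**Example 2 (Unknown common boundary).** Let $\tau_Y=t-z(u)$ and $\tau_S=\tau_Y-\ell^s\phi(t/\ell)$, where $\ell$ is small and $\phi$ is zero near even integers and one near odd integers. There is no regret where $z/\ell$ is even, and regret $\ell^{2s}/2$ where it is odd. The difference $\tau_Y-\tau_S$ is the same in both cases. Since $z$ can be located only to within $n^{-s/(2s+d)}$, regret of order $n^{-2s^2/(2s+d)}$ can be hidden.

**Example 3 (Cubic interaction).** Let $\tau_Y=t-z(u)$ and $\tau_S=\tau_Y-b(u)(1+t/h)$ for $|t|\le h$. The boundaries are about $b(1+z/h)$ apart, so the regret contains the term $\int b^2z/h$. It depends on whether the size of the disagreement is correlated with the position of the common boundary. This is the source of $\Gamma_n$.

## 4. Surrogate Regret as a Product

We first choose a parameter that kernel averages estimate linearly.

Under Assumption 2(a), let $Z=(A,\,1-A,\,AY,\,(1-A)Y,\,AS,\,(1-A)S)$ and $\theta=f\,E(Z\mid X=\cdot)$.

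Under Assumption 2(b), let $\theta=(f,f\tau_Y,f\tau_S)$ and $Z=(1,\tilde Y,\tilde S)$, where
$$\tilde Y=\hat\mu_1-\hat\mu_0+\Big(\frac A{\hat e}-\frac{1-A}{1-\hat e}\Big)(Y-\hat\mu_A)$$
and $\tilde S$ is defined in the same way. The conditional bias of $\tilde Y$ is $(\hat e-e)\{(\hat\mu_1-\mu_1)/\hat e+(\hat\mu_0-\mu_0)/(1-\hat e)\}$.

In both cases $\bar\theta=f\,E(Z\mid X=\cdot)$ satisfies $\|\bar\theta-\theta\|_\infty\le C\epsilon_n$. Also, $f(x),\tau_Y(x),\tau_S(x)$ are known smooth functions of $\theta(x)$. Applying these functions to any $\vartheta$ near $\theta$, define for $q=(q_Y,q_S)$
$$Q(\vartheta,q)=\int f\,(\tau_Y-q_Y)\{\mathbf 1(\tau_Y>q_Y)-\mathbf 1(\tau_S>q_S)\},$$
$$F_Y(\vartheta,q)=\int f\,\mathbf 1(\tau_Y>q_Y),\qquad F_S(\vartheta,q)=\int f\,\mathbf 1(\tau_S>q_S).$$
The integrand of $Q$ is nonnegative. Under Assumption 3, either $q_Y=0$ or both rules treat exactly a fraction $\lambda$. Hence $R(\lambda)=Q(\theta,q)$.

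Consider a box $U\times[t_-,t_+]$, where $t$ is a coordinate of $x$ or its negative. For $d=1$, $U$ is a point of unit mass. We say that $\tau-q$ *crosses* the box if $\partial_t\tau\ge c$ on it, $\tau-q\le-c$ at $t_-$, and $\tau-q\ge c$ at $t_+$, for some $c>0$. It then has one root in $t$ for each $u$.

**Definition 1 (Segment term).** Let each of $g_1(u),g_2(u)$ be a constant, or the root of a function $\tau_Y-q_Y$ or $\tau_S-q_S$ that crosses the box. For a smooth function $w(x,\vartheta(x),q)$, put
$$D(u)=g_2(u)-g_1(u),\qquad W(u)=\int_0^1 w\big|_{x=(u,\;g_1(u)+zD(u))}\,dz.$$
The functional $\int_UD\,W\,du$ of $(\vartheta,q)$ is a *segment term*.

Let $T$ be one of $Q,F_Y,F_S$. Call $(\theta,q)$ *admissible* if $\theta$ obeys the bounds and smoothness in Assumptions 1–2, $q\in[0,3L]^2$, and the level sets that enter $T$ satisfy (3) with $2L$ in place of $L$. Put $\delta=\sqrt Q$ if $T=Q$, and $\delta=1$ otherwise.

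**Lemma 1.** There are finitely many $C^1$ balls, depending only on $s,d,L$, that still cover all admissible pairs when their radii are divided by three. On each ball, $T$ is a fixed finite sum of segment terms with a uniform crossing constant, and each term satisfies
$$\|D\|_{L^2(U)}+\|W\|_{L^2(U)}\le C\delta.$$

Both factors are therefore small when the regret is small, and an error in one is multiplied by the other.

## 5. Estimation and Inference

Put $\kappa=(d-1)/(2s+d)$, $H=n^{-1/(2s+d)}$, $\xi_k=(1-\kappa/k)^{-1}$ and $H_k=H^{\xi_k}$. Thus
$$H_1=n^{-1/(2s+1)},\qquad H_2=n^{-2/(4s+d+1)},\qquad H_3=n^{-3/(6s+2d+1)}.$$
In this notation $\epsilon_n=\max\{H_1^s,H_2^{2s-1},H^{s^2}\}$ and $\zeta_n=\max\{H_2^s,H^{s^2}\}$. The last term of (2) is
$$\Gamma_n(r)=\begin{cases}H^{3s}\min\{r^{1/(2s)},H_3\}^{s\kappa-1},& s<3\text{ and }s\kappa>2,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

We write $a\lesssim b$ for an inequality up to a constant depending on $s,d,L,\lambda$. We write $a\lessapprox b$ if $a\lesssim(\log n)^Cb$ with $C=C(s,d)$. All statements hold for $n\ge n_0(s,d,L,\lambda)$.

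### 5.1 Constructing the Estimator

Let $K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_h=h^{-d}K(\cdot/h)$ and $\theta_h=K_h*\bar\theta$. An average of $Z_iK_h(x-X_i)$ is unbiased for $\theta_h(x)$, with each coordinate computed from a dataset in which it is observed.

Let the pilot $\hat\theta$ be this average at bandwidth $H$ over the first half of the data. For given $q$, select the first ball of Lemma 1 whose center is within half its radius of $(\hat\theta,q)$. If there is none, output zero.

Let $\mathcal H$ consist of the bandwidths $h=2^{-j}H$, $j\ge0$, with $h^s\ge\epsilon_n$. Define the increments
$$v_H=\theta_H-\hat\theta,\qquad v_h=\theta_h-\theta_{2h}\quad(h<H).$$
For an ordered tuple $I=(h_1,\dots,h_k)$ with smallest entry $h_I$, put
$$b_I=h_I^{-(k-1)}\prod_ih_i^s,\qquad \nu_I^2=h_I^{d-1}\prod_i(nh_i^{2s+d})^{-1}.$$
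For each segment term and each $I\in\mathcal H^k$ with $1\le k\le\lceil s\rceil$, let
$$D_I=\frac1{k!}D^{(k)}(\hat\theta)[v_{h_1},\dots,v_{h_k}],\qquad D_\emptyset=D(\hat\theta),$$
where the derivatives are directional derivatives in $\vartheta$. Define $W_J$ likewise. Put $T_{IJ}=\int_UD_IW_J$, and let $IJ$ denote concatenation.

**Definition 2 (Multiscale product estimator).** Split the second half of the data into $\lceil\log^2n\rceil$ blocks, each with $2\lceil s\rceil$ equal folds. In each block, estimate $T_{IJ}$ by replacing every increment with its unbiased kernel estimate, using a different fold for each argument. Let $\hat T_{IJ}$ be the median over blocks. For $\rho\ge\zeta_n$, put
$$\beta_\rho=\max\{\epsilon_n,\Gamma_n(\rho^2)/\rho\},\qquad \mathcal I_\rho=\{\emptyset\}\cup\{I:b_I\ge\beta_\rho\},$$
$$\hat T_\rho=\sum_{\text{segment terms}}\Big\{T_{\emptyset\emptyset}+\sum_{I,J\in\mathcal I_\rho,\ IJ\ne\emptyset}\hat T_{IJ}\,\mathbf 1(\nu_{IJ}\le1)\Big\}.$$

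There are two truncations. Terms smaller than $\beta_\rho$ are removed from each factor before multiplying. Products are then kept only if their noise is no larger than their possible size.

**Lemma 2.** If $(\theta,q)$ is admissible, then with probability at least $1-n^{-6}$, simultaneously for all $\rho\ge\zeta_n$,
$$|\hat T_\rho-T(\theta,q)|\lessapprox\delta\beta_\rho+\zeta_n^2+\Gamma_n(\rho^2).$$

The bound suggests taking $\rho$ near $\sqrt Q$. We therefore set
$$\hat\rho=\zeta_n+\sqrt{(\hat Q_{\zeta_n})_+},$$
and let $\hat Q(q)$ be $\hat Q_{\hat\rho}$ truncated to $[0,5L]$. The estimator of $R$ is $\hat R=\hat Q(0)$.

### 5.2 Surrogate Regret

All lower bounds below assume $L\ge L_0(s,d,\lambda)$. They hold under Assumption 2(a), and under Assumption 2(b) with $\hat e\equiv1/2$. They remain true if $f\equiv1$ and $e\equiv1/2$ are known.

**Theorem 1.** Let $s>1$ and $d\ge1$. There is $\Lambda_n=(\log n)^{C(s,d)}$ with the following properties.

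(i) For every $P\in\mathcal P_1$, with probability at least $1-n^{-2}$,
$$|\hat R-R|\le\Lambda_n\big\{\sqrt R\,\epsilon_n+\zeta_n^2+\Gamma_n(R)\big\}=\Lambda_n\Psi_n(R).$$

(ii) For every $r\in(0,1]$, which may depend on $n$,
$$\Lambda_n^{-1}\min\{r,\Psi_n(r)\}\le\inf_{\tilde R}\ \sup_{P\in\mathcal P_1:\,R\le r}E_P|\tilde R-R|\le\Lambda_n\min\{r,\Psi_n(r)\}.$$

**Proposition 1 (Inference).** Let $\mathcal C=\{r\ge0:|\hat R-r|\le\Lambda_n\Psi_n(r)\}$. There is $C'=C'(s,d)$ such that the following hold over $\mathcal P_1$.

(i) With probability at least $1-n^{-2}$, the set $\mathcal C$ contains $R$ and has diameter at most $(\log n)^{C'}\Psi_n(R)$.

(ii) For testing $R=0$ against $R\ge(\log n)^{C'}\zeta_n^2$, the test that rejects when $0\notin\mathcal C$ has both error probabilities at most $n^{-2}$.

(iii) For testing $R=0$ against $R\ge(\log n)^{-C'}\zeta_n^2$, the two worst-case error probabilities of any test sum to at least $1-o(1)$.

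**Proposition 2 (Unknown smoothness).** Fix $1<s_-<s_+$. There is one estimator that satisfies Theorem 1(i) for all $s\in[s_-,s_+]$, with a logarithmic factor depending on $s_-,s_+,d$.

For $d\ge2$, the error in Theorem 1 is polynomially smaller than the best uniform rate available from (1), at every value of $R$. In every dimension it decreases by a further polynomial factor as $R$ falls to zero. The table gives the exponent $a$ in the error $n^{-a}$ for $d=12$, the dimension of the application in Xu et al. (2025).

| $s$ | Best case of (1), any $R$ | Theorem 1, $R\asymp1$ | Theorem 1, $R=0$ |
|---|---|---|---|
| $3/2$ | $1/10$ | $3/20$ | $3/10$ |
| $2$ | $1/8$ | $1/4$ | $8/21$ |
| $3$ | $1/6$ | $2/5$ | $12/25$ |
| $4$ | $1/5$ | $4/9$ | $16/29$ |

The ratio $\hat R/R$ tends to one once $R$ exceeds $\zeta_n^2$ by a sufficient power of $\log n$. Up to logarithms, any regret that can be detected can therefore be measured with vanishing relative error.

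If $d\le\min\{4s-1-2/s,\ 2s^2-s\}$, the rate simplifies to
$$\Psi_n(r)=\sqrt r\,n^{-s/(2s+1)}+n^{-4s/(4s+d+1)}.$$
Up to logarithms, root-$n$ accuracy is then possible exactly when $r\lesssim n^{-1/(2s+1)}$.

The cubic term cannot be removed. Take $s=5/2$ and $r=H_3^{2s}$. Written as powers of $H$, the three terms of (2) have exponents tending to $10$, $10$ and $39/4$ as $d$ grows, so $\Gamma_n$ dominates for large $d$. It can exceed $\zeta_n^2$ only when $2<s<3$, $d>5s/(s-2)$ and $d>(12s^2-7s-3)/(3-s)$. These conditions force $d\ge52$.

### 5.3 $\lambda$-Surrogate Regret

Under a budget, the thresholds must also be estimated. For $F\in\{F_Y,F_S\}$, regarded as a function of its own threshold, let $\tilde q=\inf\{t\ge0:F(\hat\theta,t)\le\lambda\}$. Let $\hat F(t)$ be the estimator of Definition 2 with $\rho=1$.

Take $\hat q$ to be the smallest $t\in n^{-1}\mathbb Z\cap[0,3L]$ with $|t-\tilde q|\le1/(4L)$ and $\hat F(t)\le\lambda$, or zero if there is none. Set $\hat R(\lambda)=\hat Q(\hat q_Y,\hat q_S)$.

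**Theorem 2.** For every fixed $\lambda\in(0,1)$, Theorem 1 and Propositions 1–2 hold with $R(\lambda)$, $\hat R(\lambda)$ and $\mathcal P_\lambda$ in place of $R$, $\hat R$ and $\mathcal P_1$.

Estimating the two quantiles thus costs at most logarithmic factors, even when the regret is estimated faster than root-$n$.

## 6. Discussions

The accuracy with which a surrogate can be evaluated depends on how good the surrogate is. Theorems 1 and 2 give this dependence over the whole range of the regret.

The results assume smoothness and regular boundaries, which is more than the margin conditions behind (1). The upper and lower bounds differ by powers of $\log n$, and we do not derive a limit distribution. The cover in Lemma 1 and the confidence sets use conservative constants, so further work is needed for a practical procedure. It also remains to treat samples of very different sizes and endpoints of different smoothness.

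---

# Supplementary Material

We drop the subscript $n$ from $\epsilon,\zeta,\Gamma,\Psi$. The definitions give
$$H^{s^2}\le\epsilon\le\zeta\le H^s,\qquad k\xi_k=k+\kappa\xi_k.$$
In particular $\mathcal H\subset[H^s,H]$ and $|\mathcal H|\lesssim\log n$.

The function $\Gamma(r)$ is nondecreasing and $\Gamma(r)/\sqrt r$ is nonincreasing. If $\Gamma\ne0$, then $\xi_2<2<s$, so $\zeta=H_2^s$ and $\Gamma(\zeta^2)=\zeta^2H^s/H_2\le\zeta^2$. Consequently, for $\rho\ge\zeta$,
$$\beta_\rho\le\zeta,\qquad \Psi(r)\le2\sqrt r\,\zeta+2\zeta^2,\qquad r'\lessapprox r+\zeta^2\ \Longrightarrow\ \Psi(r')\lessapprox\Psi(r).\tag{S1}$$

## S1. Auxiliary Lemmas

### S1.1 Proof of Lemma 1

By the Arzelà–Ascoli theorem, the admissible pairs have compact closure in $C^1$. The regularity inequality holds on this closure. It is therefore enough to construct a ball around each of its points. We take the ball small enough that $f$ and the denominators defining the CATEs stay bounded below. Absorb the thresholds into $\tau_Y$ and $\tau_S$.

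First consider a functional $\int w\,\mathbf 1(\tau>0)$. At the center of the ball, each zero of $\tau$ is interior to a box crossed by $\tau$. Choose finitely many such boxes, and smooth functions $\chi_j$ supported in them whose sum is one near the zero set.

On a small ball the boxes are still crossed, and the sign of $\tau$ is unchanged on the support of $1-\sum\chi_j$. Let $\chi_0=(1-\sum\chi_j)\mathbf 1(\tau>0)$, evaluated at the center. This function is smooth, and throughout the ball
$$\int w\,\mathbf 1(\tau>0)=\int\chi_0w+\sum_j\int_{U_j}\int_{g_j(u)}^{t_{j,+}}\chi_jw\,dt\,du.$$
These are segment terms with bounded $D$ and $W$. This settles $F_Y$ and $F_S$.

It also settles $Q$ when $Q>0$ at the center. Indeed $Q$ is a difference of two such functionals, so it is continuous and bounded below on a small ball.

Now suppose $Q=0$ at the center. The open set $\{\tau_Y\tau_S<0\}$ is then empty. Each CATE takes both signs near each of its zeros, so the two zero sets coincide. At a common zero, $(\nabla\tau_Y\cdot v)(\nabla\tau_S\cdot v)\ge0$ for every vector $v$. The gradients are therefore positive multiples of each other, and we can choose boxes crossed by both CATEs.

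On a small ball, the two rules disagree only where $\sum\chi_j=1$. With oriented integrals between the roots,
$$Q=\sum_j\int_{U_j}\int_{g_{Y,j}(u)}^{g_{S,j}(u)}\chi_jf\tau_Y\,dt\,du.$$
In each box $|\tau_Y(u,t)|\asymp|t-g_{Y,j}(u)|$. The upper bound gives $|W|\lesssim|D|$. The lower bound and the nonnegativity of the integrand of $Q$ give $\int D^2\lesssim Q$. ∎

### S1.2 Additional Technical Lemmas and Proofs

Let $\underline h=\min\mathcal H$ and $v=\sum_{h\in\mathcal H}v_h=\theta_{\underline h}-\hat\theta$. The symbol $\partial^j$ denotes any partial derivative of order $j$.

**Lemma S1.** With probability at least $1-n^{-7}$, for all $h\in\mathcal H$ and $0\le j\le\lceil s\rceil$,
$$\|\partial^jv_h\|_\infty\lessapprox h^{s-j},\qquad\|\partial^{1+j}\hat\theta\|_\infty\lessapprox H^{-j},\qquad\|\theta_{\underline h}-\theta\|_\infty\lesssim\epsilon.$$
On the same event, $\hat\theta$ and $\theta_{\underline h}$ are within $o(1)$ of $\theta$ in $C^1$, uniformly over the model.

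*Proof.* The kernel $\partial^j(K_h-K_{2h})$ annihilates polynomials of degree at most $\lceil s\rceil$ and has $L^1$ norm $O(h^{-j})$. Since $\|\bar\theta-\theta\|_\infty\lesssim\epsilon\le h^s$, Taylor's theorem gives the first bound for $h<H$. It also gives
$$\|\theta_h-\theta\|_\infty\lesssim h^s,\qquad \|\nabla(\theta_h-\theta)\|_\infty\lesssim h^{s-1}\qquad(h\in\mathcal H).$$

The summands of $\partial^j\hat\theta(x)$ are $O(H^{-d-j})$ and have variance $O(H^{-d-2j})$, while $nH^d=H^{-2s}$. Bernstein's inequality on a grid of polynomial size gives $\|\partial^jv_H\|_\infty\lesssim H^{s-j}\log n$ for $j\le\lceil s\rceil+1$, with the stated probability.

Finally, $\partial^{1+j}(K_H*\theta)=\partial^jK_H*\partial\theta=O(H^{-j})$. Replacing $\theta$ by $\bar\theta$ adds $O(\epsilon H^{-1-j})=O(H^{-j})$. ∎

We condition on a pilot in this event. The selected ball then contains $\theta$, $\hat\theta$, $\theta_{\underline h}$ and the segments between them.

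**Lemma S2.** Let $G$ be $D(u)$ or $W(u)$. Uniformly in $u$, $G$ is Lipschitz in $(\vartheta,q)$ for the supremum norm on the ball. Moreover, $|G_I|\lessapprox b_I$ for $I\ne\emptyset$, and
$$\Big|G(\theta)-\sum_{0\le|I|\le\lceil s\rceil}G_I\Big|\lessapprox\epsilon.$$

*Proof.* Regard $q$ as two constant coordinates of $\vartheta$. The derivative of a root $g$ in direction $v_1$ is $-(\nabla_\vartheta\tau\cdot v_1)/\partial_t\tau$, evaluated at $(u,g)$. The denominator is bounded below. The chain rule now gives the Lipschitz claim.

We claim that, for smooth $\vartheta$ and smooth directions, $G^{(k)}(\vartheta)[v_1,\dots,v_k]$ is the integral over $z\in[0,1]$ of a finite sum of monomials
$$c\prod_{i=1}^k\partial_t^{a_i}v_i\prod_l\partial_t^{1+m_l}\vartheta,\qquad \sum_ia_i+\sum_lm_l\le k-1.\tag{S2}$$
Each factor is one coordinate of the indicated function, evaluated at one of the points $(u,g_1)$, $(u,g_2)$, $(u,g_1+zD)$. The coefficient $c$ is a smooth function of $z$, these points, and the values of $\vartheta$ and $\partial_t\vartheta$ there. It is bounded on the ball.

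The claim holds for $k=1$. A further differentiation acts in one of two ways.

- It replaces an occurrence of $\partial_t^j\vartheta$ by $\partial_t^jv_{k+1}$.
- It moves an evaluation point. This adds one $t$-derivative to one factor or argument of $c$, and multiplies by an undifferentiated $v_{k+1}$ with a coefficient of the same type.

Either operation raises $\sum a_i+\sum m_l$ by at most one. This proves (S2). At $\vartheta=\hat\theta$, Lemma S1 and $h_I\le H$ give $|G_I|\lessapprox b_I$.

For the Taylor remainder, put
$$\Phi(j)=\max\{H^{-j},H^{s(s-1-j)}\}=H^{-sj+(s-1)(j\wedge s)}.$$
This function is nondecreasing and satisfies $\Phi(i)\Phi(j)\le\Phi(i+j)$. Since $\mathcal H\subset[H^s,H]$, Lemma S1 gives, for $0\le y\le1$,
$$\|\partial^jv\|_\infty\lessapprox H^s\Phi(j),\qquad\|\partial^{1+j}(\hat\theta+yv)\|_\infty\lessapprox\Phi(j).$$
For $k=\lceil s\rceil+1$, (S2) therefore yields
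$$|G^{(k)}(\hat\theta+yv)[v,\dots,v]|\lessapprox H^{sk}\Phi(k-1)=H^{s^2}\le\epsilon.$$
Apply Taylor's theorem to $y\mapsto G(\hat\theta+yv)$ and expand $v=\sum v_h$. The Lipschitz bound $|G(\theta)-G(\theta_{\underline h})|\lesssim\epsilon$ completes the proof. ∎

Put $b_\emptyset=\delta+H^s$. Lemmas 1, S1 and S2 give $\|D_\emptyset\|_2+\|W_\emptyset\|_2\lessapprox b_\emptyset$. Hence $|T_{IJ}|\lessapprox b_Ib_J$ for all $I,J$.

**Lemma S3.** For $IJ\ne\emptyset$, the estimate of $T_{IJ}$ from one block is conditionally unbiased, with standard deviation $\lessapprox b_Ib_J\nu_{IJ}$.

*Proof.* Unbiasedness follows from multilinearity and independence of the folds. By (S2) and Minkowski's inequality, it suffices to consider
$$\int_U\psi(u)\prod_iV_i(u)\,du,\qquad V_i(u)=h_i^{a_i-s}\,\partial_t^{a_i}\hat v_{h_i}(u,t_i(u)).$$
Here $\hat v_{h_i}$ is one coordinate of the estimated increment. The functions $\psi$ and $t_i$ are fixed given the pilot, and $\|\psi\|_2\lessapprox b_Ib_J$.

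The $V_i$ are independent and $|EV_i|\lessapprox1$. Put $N_i=(nh_i^{2s+d})^{-1}\ge1$. Boundedness of $Z$ and $f$, and the compact support of $K$, give
$$|\operatorname{Cov}\{V_i(u),V_i(u')\}|\lessapprox N_i\{\mathbf 1(|u-u'|\le Ch_i)+h_i^d\}.$$

The covariance of the product is a sum over nonempty index sets $B$, with covariances for $i\in B$ and products of means for $i\notin B$. Let $h_B$ be the smallest bandwidth in $B$. The absolute value of the corresponding kernel has integral $\lessapprox h_B^{d-1}\prod_{i\in B}N_i$ in either variable.

This quantity is at most $\nu_{IJ}^2$. Indeed, $h^{d-1}(nh^{2s+d})^{-1}$ decreases in $h$, so the quantity does not decrease when the finest index of $B$ is replaced by the finest index overall. All the missing factors $N_i$ are at least one. Schur's test now bounds the variance by $\|\psi\|_2^2\nu_{IJ}^2$, up to logarithms. ∎

**Lemma S4.** Let $I,J$ be nonempty tuples with entries in $[H^s,H]$, and let $\rho\ge\zeta$.

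(i) $b_I(1\wedge\nu_I)\le\epsilon$.

(ii) If $b_I,b_J\ge\beta_\rho$, then $b_Ib_J(1\wedge\nu_{IJ})\le\max\{\zeta^2,\Gamma(\rho^2)\}$.

*Proof.* **Step 1: a common bound.** For (i), put $j=1$ and $M=I$. For (ii), put $j=2$ and $M=IJ$. Let $k=|M|$, $p=k-j$ and $b=h_M^{-p}\prod_{h\in M}h^s$. The quantity to be bounded is at most $b(1\wedge\nu_M)$.

The product
$$b\nu_M=n^{-k/2}h_M^{(d-1)/2-p}\prod_{h\in M}h^{-d/2}$$
increases when any entry decreases. If $\nu_M<1$, decrease the entries continuously until $\nu_M=1$ or all entries equal $H^s$. In the second case $b\le H^{js^2}$. It remains to bound $b$ when $\nu_M\ge1$.

Write $h_M=H^\xi$, and let the exponents of the other entries sum to $k-1+y$. Then $y\le(k-1)(\xi-1)$, and $\nu_M\ge1$ means $y\ge1-(1-\kappa)\xi$. These inequalities imply $\xi_k\le\xi\le s$ and
$$\log_Hb\ge\varphi(\xi):=js+s\kappa\xi+p(s-\xi).$$
The function $\varphi$ is affine, with
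$$\varphi(s)\ge js\min\{\xi_j,s\},\qquad\varphi(\xi_k)=\xi_k\{k(s-1)+j\}.$$
Therefore
$$b(1\wedge\nu_M)\le\max\big\{H^{js^2},\ H_j^{js},\ H_k^{k(s-1)+j}\big\}.\tag{S3}$$
The last term can be omitted if $p\ge s\kappa$, because $\varphi$ is then nonincreasing.

**Step 2: all cases but one.** The first two terms of (S3), and also $H_2^{2(s-1)+j}$, are at most $\epsilon$ for $j=1$ and at most $\zeta^2$ for $j=2$. This settles $k\le2$.

For $k\ge3$ we have $\xi_2/\xi_k\le2(1-1/k)$, and
$$k(s-1)+j-2\Big(1-\frac1k\Big)\{2(s-1)+j\}=\frac{k-2}k\{(s-1)(k-2)-j\}.$$
So the last term of (S3) is at most $H_2^{2(s-1)+j}$ whenever $(s-1)(k-2)\ge j$. This holds if $2\le p<s\kappa$, since then $s>2$ and $k-2\ge j$. It also holds if $j=2$, $k=3$ and $s\ge3$.

The only remaining case is $j=2$, $k=3$, $s<3$ and $s\kappa>1$.

**Step 3: the cubic case.** Return to the original tuples. By symmetry, let $I=(H^\xi,H^{\xi'})$ with $\xi\ge\xi'$, and $J=(H^\eta)$. Keep $I$ fixed and let $\eta$ vary over $\mathbb R$. Then $b_J$ decreases, while $\nu_{IJ}$ and $b_J\nu_{IJ}$ increase. The maximum of $b_J(1\wedge\nu_{IJ})$ is thus attained at $\nu_{IJ}=1$, where
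$$\xi+\xi'+\eta=3+\kappa\bar\xi,\qquad\bar\xi=\max\{\xi,\eta\}.$$
In particular $\bar\xi\ge\xi_3$. At this point $\log_H(b_Ib_J)=3s+s\kappa\bar\xi-\xi$. With $h=H^{\bar\xi}\le H_3$, we obtain
$$\beta_\rho h^s\le b_Ib_J\le H^{3s}h^{s\kappa-1}.\tag{S4}$$

Suppose $s\kappa>2$. If $\rho^{1/s}<H_3$, then $\beta_\rho\ge H^{3s}(\rho^{1/s})^{s\kappa-1-s}$. The exponent is negative, so (S4) forces $h\le\rho^{1/s}$. In all cases $h\le\min\{\rho^{1/s},H_3\}$, and the right side of (S4) is at most $\Gamma(\rho^2)$.

Suppose $1<s\kappa\le2$. Since $\beta_\rho\ge H^{s^2}$, (S4) gives
$$\bar\xi\ge\xi_*:=\frac{s(3-s)}{s+1-s\kappa},\qquad b_Ib_J\le H^{s(s+\xi_*)}.$$
If $s\kappa\ge2s-2$, then $\xi_*\ge s$ and the bound is at most $H^{2s^2}$. Otherwise
$$s+\xi_*-2\xi_2=\frac{(2-s\kappa)(2s-2-s\kappa)}{(s+1-s\kappa)(2-\kappa)}\ge0,$$
and the bound is at most $H_2^{2s}$. ∎

### S1.3 Proof of Lemma 2

The number of tuples is $\lessapprox1$. By Lemma S2, the sums of $D_I$ and $W_I$ over $\mathcal I_\rho$ approximate $D(\theta)$ and $W(\theta)$ uniformly, with error $\lessapprox\beta_\rho$. By Lemma 1, each segment term therefore satisfies
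$$\Big|\int_UD(\theta)W(\theta)-\sum_{I,J\in\mathcal I_\rho}T_{IJ}\Big|\lessapprox\delta\beta_\rho+\beta_\rho^2\le\delta\beta_\rho+\zeta^2.$$

Apply Lemma S3, Chebyshev's inequality within blocks, and Hoeffding's inequality across blocks. This gives $|\hat T_{IJ}-T_{IJ}|\lessapprox b_Ib_J\nu_{IJ}$ except with probability $\exp(-\log^2n/8)$. Take a union bound over all pairs. The resulting event does not depend on $\rho$.

On this event, each pair with $IJ\ne\emptyset$ contributes an error $\lessapprox b_Ib_J(1\wedge\nu_{IJ})$, whether it is kept or dropped. If both tuples are nonempty, Lemma S4(ii) applies.

If $J=\emptyset$, let $J'=(H)$. Then $b_{J'}=H^s\ge\beta_\rho$ and $\nu_{IJ'}=\nu_I$, so
$$b_Ib_\emptyset(1\wedge\nu_I)=\delta b_I(1\wedge\nu_I)+b_Ib_{J'}(1\wedge\nu_{IJ'})\le\delta\epsilon+\zeta^2+\Gamma(\rho^2).$$
The case $I=\emptyset$ is symmetric. ∎

## S2. Proofs of Results in Section 5

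### S2.1 Upper Bounds in Theorem 1

Fix an admissible $(\theta,q)$ and put $\delta=\sqrt{Q(\theta,q)}$. Lemma 2 with $\rho=\zeta$ gives $|\hat Q_\zeta-\delta^2|\lessapprox\delta\zeta+\zeta^2$. Considering $\delta\ge\zeta$ and $\delta<\zeta$ separately, we get $|\hat\rho-\delta|\lessapprox\zeta$. Since $\hat\rho\ge\zeta$,
$$\delta\lessapprox\hat\rho\lessapprox\delta+\zeta.$$
Apply Lemma 2 at $\rho=\hat\rho$, and then (S1). With probability at least $1-n^{-6}$,
$$|\hat Q(q)-Q(\theta,q)|\lessapprox\Psi(\hat\rho^2)\lessapprox\Psi(Q(\theta,q)).\tag{S5}$$
Taking $q=0$ proves (i).

The error is bounded and $\Psi\ge1/n$, so the same bound holds in expectation. The estimator zero has risk at most $r$ on $\{R\le r\}$. This proves the upper bound in (ii). ∎

### S2.2 Lower Bounds in Theorems 1 and 2

Suppose two priors on $\{P\in\mathcal P_\lambda:R(\lambda)\le r\}$ have these three properties:

- The mixture laws of the data are $o(1)$ apart in total variation.
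- The prior means of the regret differ by $\Delta$.
- Both prior standard deviations of the regret are $o(\Delta)$.

Thresholding an estimator at the midpoint of the means shows that its worst-case risk is at least $\Delta/10$. If the first prior is supported on zero regret, then every test of zero regret against regret at least $\Delta/2$ has total error at least $1-o(1)$. We construct such priors, with all error terms uniform in $r$.

**The family.** Put $c=1/\log n$. Let $\lambda_0=\lambda$ if $\lambda<1$, and $\lambda_0=1/2$ otherwise. Fix a smooth function $\tau_0$ on the circle that is positive on $(0,\lambda_0)$ and negative on $(\lambda_0,1)$, with $\tau_0(t)=t$ and $\tau_0(\lambda_0+t)=-t$ for small $|t|$.

In this subsection $\delta\in[0,c]$ is a shift. For a pair $g=(g_Y,g_S)$ supported in $|t|\le4H$ with Hölder norm $O(c)$, set
$$\tau_Y(u,t)=\tau_0(t)-g_Y(u,t)+g_Y(u,t-\lambda_0),$$
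$$\tau_S(u,t+\delta)=\tau_0(t)-g_S(u,t)+g_S(u,t-\lambda_0).$$
Take $f=1$ and $e=1/2$. Let $\gamma_Y(u)$ and $\gamma_S(u)$ be the unique small solutions of $t=g_Y(u,t)$ and $t=g_S(u,t)$.

For each $u$, each CATE is positive on an interval of length exactly $\lambda_0$. Hence $q_Y=q_S=0$, and Assumption 3 holds. In every construction below, $g_Y$ is constant in $t$ between the two boundaries. Adding the two crossings gives
$$R(\lambda)=\int(\delta+\gamma_S-\gamma_Y)^2\,du.\tag{S6}$$

The pair $g$ has a fixed part, common to both priors, and a random part. Let $\bar\tau_Y$ be the CATE when the random part is zero. Put $Y(a)=(a-\frac12)\{\bar\tau_Y(X)+\varepsilon_Y\}$, where $\varepsilon_Y=\pm1$ has conditional mean $\tau_Y-\bar\tau_Y$. Define $S(a)$ in the same way. These laws belong to $\mathcal P_\lambda$ for $L\ge L_0$.

**An information bound.** Replace the two sample sizes by independent Poisson variables with mean $2n$. Both are at least $n$ with probability $1-o(1)$, so it suffices to bound total variation in this experiment.

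One observation has likelihood ratio $1+\varepsilon(\tau-\bar\tau)(X)$ relative to a zero random part. For random parts $g,g'$, the full likelihood ratios therefore satisfy
$$E(\mathcal L_g\mathcal L_{g'})=\exp(4n\langle g,g'\rangle),\qquad\langle g,g'\rangle=\int(g_Yg'_Y+g_Sg'_S).$$

Now take $M$ disjoint cubes, called cells, in the $u$ variable. Under prior $i\in\{0,1\}$, the random parts in different cells are independent. Each is zero with probability $1/2$ and is otherwise drawn from a law $\Pi_i$.

Both mixture likelihood ratios in a cell are at least $1/2$. Their $\chi^2$ divergence is thus at most
$$\mathcal E=\iint e^{4n\langle g,g'\rangle}\,d(\Pi_1-\Pi_0)(g)\,d(\Pi_1-\Pi_0)(g').$$
The cells are independent, so $M\mathcal E\to0$ implies that the total variation distance tends to zero.

**Bumps.** Fix smooth functions $\omega,\psi$ supported in $[-2,2]$. We require $0\le\omega\le1$ and $\int\psi=0$, and on $[-1,1]$ we require $\omega(t)=1$ and $\psi(t)=1+t$. A bump of width $h$ is a translate of $\prod_{i<d}\omega(u_i/h)$.

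Cells of size $h$ are $M\asymp h^{-(d-1)}$ cubes of side $8h$. Cell $j$ carries concentric bumps $\omega_j$ and $\Omega_j$, of widths $h$ and $2h$. Thus $\Omega_j=1$ on the support of $\omega_j$. If the integrand of (S6) varies by at most $B$ under a prior, the regret has standard deviation $\lesssim Bh^{(d-1)/2}$.

The minimax risk is monotone in $r$, so three bounds suffice:

- (I) For $r\le\zeta^2$: $\Delta\gtrapprox r$. We take $\delta=0$, and the first prior has zero regret.
- (II) For $r\ge\zeta^2$: $\Delta\gtrapprox\sqrt r\,\epsilon$. We take $\delta=c\sqrt r$.
- (III) For $r\ge\zeta^2$: $\Delta\gtrapprox\Gamma(r)$.

In each construction the regret is $O(c^2r)$, so the priors lie in the required class.

**Construction A.** Let $a=c\min\{\sqrt r,H_1^s\}$. Compare the two points $g=0$ and $g=(0,a\omega(t/H_1))$. Their $\chi^2$ divergence is $\exp(4n\|g\|^2)-1=O(c^2)$, and $\Delta=2\delta a+a^2$. This proves (II) when $\epsilon=H_1^s$.

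For $d=1$ we have $\epsilon=\zeta=H_1^s$ and $\Gamma=0$, so this construction proves everything. Assume $d\ge2$ from now on. We will use
$$H^{s+(d-1)/2}=H_1^s(H_1/H)^{1/2}\le\epsilon\,(H_1/H)^{1/2},\tag{S7}$$
in which the last factor is polynomially small.

**Construction B.** Take cells of size $h=H_2$ and $a=c\min\{\sqrt r,h^s\}$. Let
$$g_Y=0,\qquad g_S=z(u)\psi(t/h),\qquad z=a\sum_j\sigma_j\omega_j.$$
Under $\Pi_0$, $\sigma_j=0$. Under $\Pi_1$, it is a uniform sign. Then $\mathcal E\le\cosh(Cna^2h^d)-1$, and
$$M\mathcal E\lesssim c^4n^2h^{4s+d+1}=c^4.$$

The root is $\gamma_S=z/(1-z/h)$. Its average over the two signs is $z^2/\{h(1-z^2/h^2)\}$. Therefore $\Delta\asymp\delta a^2/h+a^2$. The standard deviation is $\lesssim(\delta a+a^2)h^{(d-1)/2}$.

This proves (I) when $\zeta=H_2^s$. With (S7), it also proves (II) when $\epsilon=H_2^{2s-1}$.

**Construction C.** Take cells of size $H$, and put
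$$m=\lceil\log n\rceil,\qquad\ell=cH^s/m,\qquad a=c\min\{\sqrt r,\ell^s\},\qquad\iota=\mathbf 1(\sqrt r\le H^s).$$
Let $\phi$ be smooth and 2-periodic, equal to zero within $1/4$ of the even integers and to one within $1/4$ of the odd integers. With $z=\ell\sum_jk_j\Omega_j$, set
$$g_Y=\iota\,z(u)\,\omega(t/H),\qquad g_S=\Big\{z(u)+a\phi(t/\ell)\sum_j\omega_j(u)\Big\}\omega(t/H).$$
The term containing $\phi$ is the fixed part. The variable $k_j$ is Binomial$(m,1/2)$, conditioned to be even under $\Pi_0$ and odd under $\Pi_1$. The Hölder norms are $O(m\ell H^{-s}+a\ell^{-s})=O(c)$.

We have $\sum_k(-1)^k\binom mkk^i=0$ for $i<m$, so the two laws have equal moments of all orders below $m$. Also $n(m\ell)^2H^d=c^2$. Expanding the exponential gives
$$M\mathcal E\le n\sum_{i\ge m}\frac{(Cc^2)^i}{i!}\longrightarrow0.$$

Since $a\le\ell/4$, the roots are exactly
$$\gamma_Y=\iota z,\qquad\gamma_S=z+a\sum_j\omega_j\mathbf 1(k_j\text{ odd}).$$
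The integral $\int\{\delta+(1-\iota)z\}^2$ has the same mean under both priors, and $z\ge0$. Hence (S6) gives $\Delta\gtrsim\delta a+a^2$.

If $\iota=1$, the standard deviations are $\lesssim(\delta a+a^2)H^{(d-1)/2}$. The value $\iota=0$ occurs only in (II). There $z,a\le\delta$, and the standard deviations are $\lesssim\delta H^{s+(d-1)/2}$.

Since $\ell^s\gtrapprox H^{s^2}$, this proves (I) when $\zeta=H^{s^2}$. With (S7), it proves (II) when $\epsilon=H^{s^2}$. Bounds (I) and (II) are now complete.

**Construction D.** Suppose $s<3$, $s\kappa>2$ and $r\ge\zeta^2=H_2^{2s}$. Put $\delta=0$ and
$$h=\min\{r^{1/(2s)},H_3\},\qquad \bar h=H^3h^{\kappa-2},\qquad a=ch^s,\qquad\bar a=c\bar h^s.$$
Then $H_2\le h\le H_3\le\bar h\le H$ and $\bar a\le cH^s\le ch$. The choice of $\bar h$ gives
$$(nh^{2s+d})^2\,(n\bar h^{2s+d})=h^{d-1}.\tag{S8}$$

Take cells of size $\bar h$. Inside $\{\Omega_j=1\}$, place $M'\asymp(\bar h/h)^{d-1}$ disjoint bumps of width $h$. In cell $j$, let
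$$g_Y=\sigma\bar a\,\Omega_j(u)\,\omega(t/(2\bar h)),\qquad g_S=g_Y+z(u)\psi(t/h),$$
where $\sigma$ is a uniform sign. The cell is either *off*, with $z=0$, or *on*, with $z$ equal to $a$ times the sum of the small bumps with independent uniform signs. Under $\Pi_1$ it is on exactly when $\sigma=1$. Under $\Pi_0$ it is on exactly when $\sigma=-1$.

The function $g_Y$ is constant on the support of $z(u)\psi(t/h)$, and $\int\psi=0$. The coarse and fine perturbations are therefore orthogonal. Moreover, $\Pi_1-\Pi_0$ is one half of the product of two signed measures: the difference of the point masses at $\sigma=\pm1$, and the difference of the on and off laws. Thus
$$\mathcal E=\sinh(B_1)\{\cosh^{M'}(B_2)-1\},\qquad B_1\asymp c^2n\bar h^{2s+d},\quad B_2\asymp c^2nh^{2s+d}.$$
Here $B_1\lesssim c^2$. By (S8) and $\bar h\ge H_1$,
$$M'B_2^2\asymp\frac{c^4}{n\bar h^{2s+1}}\le c^4.$$
It follows that $M\mathcal E\lesssim MB_1M'B_2^2\asymp c^6$.

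Solving for the roots gives
$$\gamma_S-\gamma_Y=\Big(1+\frac{\sigma\bar a}h\Big)\frac z{1-z/h}.$$
By (S6),
$$\Delta\asymp a^2\bar a/h=c^3H^{3s}h^{s\kappa-1}=c^3\Gamma(r).$$
The standard deviations are $\lesssim a^2\bar h^{(d-1)/2}$. The conditions on $s$ and $\kappa$ imply $d>15$, so $(d-1)/2>s$. The ratio of the standard deviations to $\Delta$ is therefore $O(h/c)=o(1)$. This proves (III). ∎

### S2.3 Proof of Proposition 1

On the event of Theorem 1(i), $R\in\mathcal C$. By (S1), every $r\in\mathcal C$ satisfies
$$|r-R|\le\Lambda_n\{\Psi(r)+\Psi(R)\}\le4\Lambda_n\{\zeta\sqrt{r\vee R}+\zeta^2\}.$$
Hence $r\lessapprox R+\zeta^2$, and (S1) gives $\Psi(r)\lessapprox\Psi(R)$. The first inequality now proves (i).

If $0\in\mathcal C$, the same display gives $R\lessapprox\zeta^2$. This proves (ii). Part (iii) is bound (I) of Section S2.2 at $r=\zeta^2$. ∎

### S2.4 Proof of Proposition 2

Use a grid consisting of $s_-$ and the multiples of $1/\lceil\log n\rceil$ in $[s_-,s_+]$. A law with smoothness $s$ satisfies the assumptions for every grid value $s'\le s$, after $L$ is enlarged by a fixed factor. For Assumption 2(b), this uses the fact that $\epsilon$ decreases in $s$.

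Take one kernel of order $\lceil s_+\rceil$ and the cover of Lemma 1 for $s_-$. The constants in the upper bounds are then uniform over the grid. By (S5) and a union bound, with probability at least $1-n^{-2}$ all the sets $\mathcal C_{s'}$ with $s'\le s$ contain $R$ and obey the diameter bound.

Intersect the sets in increasing order of $s'$, and output a point of the last nonempty intersection. This point lies in $\mathcal C_{s'}$ for the largest grid value $s'\le s$. Its error is therefore $\lessapprox\Psi_{s'}(R)$.

It remains to check that $\Psi_{s'}\lesssim\Psi_s$. We have $s-s'\le1/\log n$, and all exponents are Lipschitz in $s$. For $\Gamma$, only $r\ge\zeta^2\ge1/n$ matters. If $\Gamma$ is present at $s'$, it is also present at $s$, because $s\kappa$ increases in $s$ and $3$ is a multiple of the mesh. ∎

### S2.5 Proof of Theorem 2

The lower bounds were proved in Section S2.2. For the upper bound, fix one CATE $\tau$ with threshold $q$, and let $F(t)=P(\tau(X)>t)$. By (3) there is no atom at $q$. Thus $F(q)\le\lambda$, with equality if $q>0$.

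We claim that, for a constant $c>0$ and all $0\le\eta\le c$,
$$F(q+\eta)\le\lambda-c\eta,\qquad\text{and}\qquad F(q-\eta)\ge\lambda+c\eta\ \text{ if }q>0.\tag{S9}$$
If the level set $\{\tau=q\}$ is empty, connectedness gives $F(q)=0$ and $q=0$, and the claim holds. Otherwise, (3) and Hölder continuity of the gradient provide a box of fixed size crossed by $\tau-q$. Along each $t$-segment of this box, the sets $\{q<\tau\le q+\eta\}$ and $\{q-\eta<\tau\le q\}$ have length at least $\eta/L$. Since $f\ge1/L$, (S9) follows.

Lemma S1 and (S9) give $|\tilde q-q|=o(1)$. Every grid point within $1/(4L)$ of $\tilde q$ is therefore admissible.

Take a union bound in Lemma 2 and (S5) over all admissible grid points and pairs. There are $O(n^2)$ of them, so the failure probability is $O(n^{-4})$. Since $\zeta^2\le\epsilon$ and $\Gamma(1)\le\epsilon$, Lemma 2 with $\rho=1$ gives $|\hat F(t)-F(t)|\lessapprox\epsilon$ at these points. By (S9) and monotonicity of $F$,
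$$|\hat q_Y-q_Y|+|\hat q_S-q_S|\lessapprox\epsilon.$$

The pairs $(\theta,q)$ and $(\theta,\hat q)$ lie in a common ball of Lemma 1. That lemma and the Lipschitz bound of Lemma S2 give
$$|Q(\theta,\hat q)-R(\lambda)|\lessapprox\sqrt{R(\lambda)}\,\epsilon+\epsilon^2.$$
In particular $Q(\theta,\hat q)\lessapprox R(\lambda)+\zeta^2$. Combining this with (S5) at $\hat q$ and with (S1) yields
$$|\hat R(\lambda)-R(\lambda)|\lessapprox\Psi(R(\lambda))$$
with probability $1-O(n^{-4})$. The bound in expectation and the two propositions follow from this inequality as in Sections S2.1, S2.3 and S2.4. ∎
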